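\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bo}{\mathbf{1}}

\begin{document}

\title[Dividend barriers and default intensities]{Do the Dividend Barriers of an Insurance Group Determine Its Contagious Default Intensities?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Brownian insurance group of Jin, Liao, Yang and Yu, each surviving subsidiary has one default intensity and one optimal dividend barrier in every default state. We ask whether the barriers determine the intensities, when drifts, volatilities and the discount rate are known and defaults never lower intensities. They always do for at most four subsidiaries, and they can fail to do so for fifteen or more. The intermediate sizes are left open. For large groups we find the exact order of the worst case. With the intensities in later states held fixed, the map from the $N$ initial intensities to the $N$ initial barriers has rank at least $\log_2N$. Conversely, there are specially constructed models, with initial intensities $O(1/N)$, in which all barriers stay constant while the initial intensities move in $N-O(\log N)$ dimensions. The positive results rest on a sharp inequality: a barrier is more than twice as sensitive to its own subsidiary's current intensity as to that of any other. We also show, for every $N$, that no default raises a barrier.
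\end{abstract}

\maketitle

\section{Introduction}

The level of surplus at which an insurer starts to pay dividends reflects how long it expects to stay in business. In the Brownian version of the problem of de Finetti \cite{Finetti}, solved in \cite{AT}, the optimal barrier decreases strictly in the rate of an exogenous default. An observer who knows the other parameters can therefore read the default rate from the barrier.

This paper asks whether the same is possible for a group. In the model of Jin, Liao, Yang and Yu \cite{JLYY}, $N$ subsidiaries default with interacting intensities $\lambda_i(z)$, where $z$ records who has already defaulted. The optimal policy reflects the surplus of subsidiary $i$ at a barrier $m_i(z)$. Both arrays are indexed by the edges of the cube $\{0,1\}^N$, so there are exactly as many barriers as intensities. Can the map $\lambda\mapsto m$ be inverted? The difficulty is that a low barrier has two explanations. The subsidiary may be risky itself, or it may be exposed to a risky neighbour.

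Earlier work on this model concerns the forward problem. It is proved in \cite[Corollary 3.5]{JLYY} that, for two subsidiaries, the default of one does not raise the barrier of the other. Reinsurance is added by Qiu, Jin and Li \cite{QJL1,QJL2}. Barriers modulated by a general Markov chain are treated by Jiang and Pistorius \cite{JP}, who study their sensitivities numerically for two regimes. Inverse problems have been solved for optimal stopping, where one recovers a diffusion from values and thresholds \cite{HK,Klimmek}, or a transfer from a stopping boundary \cite{KS}. Identification of contagion from default counts is studied in \cite{Mori}. We know of no work on recovering interacting intensities from optimal barriers.

The answer depends on the size of the group. Under the contagion assumption of \cite{JLYY}, the map is injective for $N\le4$ and all parameter values. For every $N\ge15$ there are parameter values for which it is not. In large groups the failure can be almost complete: the $N$ initial barriers may impose only $O(\log N)$ conditions on the $N$ initial intensities, even if all later intensities are known. They never impose fewer than $\log_2N$ conditions, so this order is exact.

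Our argument has three parts. First, an adjoint equation turns the smooth-fit condition into an identity that is linear in the current intensities once their sum is fixed. Together with a comparison theorem, which extends \cite[Corollary 3.5]{JLYY} to every $N$, this gives a recursive formula for the barriers. Second, we prove that the cross-sensitivities of a barrier are less than one half of its own sensitivity, however strong the contagion. The constant $1/2$ is sharp. It gives injectivity up to four subsidiaries, and it makes the columns of the normalized Jacobian an antipodal set, to which the volume argument of Danzer and Gr\"unbaum \cite{DG} applies. Third, we construct contagion models whose Jacobian has logarithmic rank. The use of codes to obtain perturbed identity matrices of low rank is classical, see Alon \cite{Alon}. The new obstacle is that contagion is transitive, so the cross-sensitivities cannot be prescribed freely. We overcome it by routing all contagion through $O(\log N)$ subsidiaries.

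Section \ref{sec:model} describes the model and states the results. Section \ref{sec:barriers} proves the comparison and sensitivity estimates. Sections \ref{sec:small} and \ref{sec:large} treat small and large groups. Two facts about the scalar equation are proved in Appendix \ref{app}.

\section{Model Formulation}\label{sec:model}

Fix $r>0$ and $a_i,b_i>0$ for $1\le i\le N$. A default state $z$ is identified with the set of defaulted subsidiaries. We write $S(z)$ for the set of survivors, $z^j=z\cup\{j\}$, and $\bz$ for the state with no default. The default process jumps from $z$ to $z^j$ at rate $\lambda_j(z)$, for $j\in S(z)$. It is independent of the Brownian motions $W_1,\dots,W_N$, which may be correlated. Subsidiary $i$ has surplus $x_i+a_it-b_iW_i(t)-D_i(t)$, where $D_i$ is its cumulative dividend. It stops paying at its ruin or at its default time $\sigma_i$, whichever comes first. The group maximizes $\E\sum_i\alpha_i\int e^{-rt}dD_i(t)$, with weights $\alpha_i>0$.

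A \emph{contagious family} is an array of numbers $\lambda_i(z)\ge0$ such that
\[
\lambda_i(z)\le\lambda_i(z^j)\qquad\text{for all distinct }i,j\in S(z).
\]
It is a \emph{contagion model} if all its entries are positive, as assumed in \cite{JLYY}. Zero entries occur only in the proofs. When two families are compared, they share the same $r$, $a_i$ and $b_i$.

We use the following result, which is \cite[Proposition 3.4]{JLYY}, or \cite{AT} when $h=0$.

\begin{prop}\label{prop:known}
Let $a,b,\mu>0$ and $Lu=\frac12b^2u''+au'$. Let $h$ be either zero or a concave $C^2$ function on $[0,\infty)$ with $h(0)=0$, $h'>0$ and $h(\infty)=\infty$. There are $m>0$ and a concave $u\in C^2[0,\infty)$ with $u(0)=0$ and $Lu-\mu u+h\le0$, such that
\begin{equation}\label{eq:VI}
Lu-\mu u+h=0\ \text{ on }[0,m],\qquad u'=1\ \text{ on }[m,\infty).
\end{equation}
\end{prop}

The pair $(u,m)$ is unique, see Lemma \ref{lem:green}. By backward recursion in $z$, define $(u_i(\cdot,z),m_i(z))$, for $i\in S(z)$, as the pair given by
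\begin{equation}\label{eq:rec}
(a,b)=(a_i,b_i),\qquad \mu=\mu(z):=r+\sum_{j\in S(z)}\lambda_j(z),\qquad h=\sum_{j\in S(z)\setminus\{i\}}\lambda_j(z)u_i(\cdot,z^j).
\end{equation}
By \cite[Theorems 2.1 and 4.3]{JLYY}, the value function of a contagion model is $\sum_i\alpha_iu_i(x_i,z)$, and the $m_i(z)$ are its optimal barriers.

If the intensities in all states strictly containing $z$ are held fixed, \eqref{eq:rec} makes $(m_i(z))_{i\in S(z)}$ a function of $(\lambda_j(z))_{j\in S(z)}\in(0,\infty)^{S(z)}$. We will see that this function is $C^1$. Its Jacobian is denoted by
\[
J(z)=(J_{ij}(z))_{i,j\in S(z)},\qquad J_{ij}(z)=\frac{\partial m_i(z)}{\partial\lambda_j(z)}.
\]

Our first theorem concerns the forward map.

\begin{thm}\label{thm:sens}
In every contagion model, for every state $z$ and all distinct $i,j\in S(z)$:
\begin{itemize}
\item[(i)] $m_i(z^j)\le m_i(z)$, with strict inequality if $\lambda_i(z^j)>\lambda_i(z)$;
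\item[(ii)] $\frac12J_{ii}(z)<J_{ij}(z)\le0$.
\end{itemize}
No smaller constant can replace $\frac12$ for all parameter values, even when $N=2$.
\end{thm}

The next two theorems answer the question in the title.

\begin{thm}\label{thm:small}
\begin{itemize}
\item[(i)] If two contagion models have the same barriers in all states with at most four survivors, they have the same intensities in those states. In particular, $\lambda\mapsto m$ is injective on contagion models when $N\le4$.
\item[(ii)] For every $N\ge15$ and $r>0$, there are parameters $(a_i,b_i)_{i\le N}$ and two different contagion models with the same barriers in all states.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:large}
\begin{itemize}
\item[(i)] In every contagion model and every state $z$ with $k\ge1$ survivors, $\operatorname{rank}J(z)\ge\log_2k$. Hence, with the later intensities fixed, the vectors near $\lambda(z)$ that give the same barriers in state $z$ lie on a $C^1$ manifold of dimension at most $k-\log_2k$.
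\item[(ii)] Fix $r,\bar\lambda>0$ and a compact set $\mathcal K\subset(0,\infty)^2$. There are $C_0,c_0>0$ with the following property. Let $N\ge C_0$, let all $(a_i,b_i)$ lie in $\mathcal K$, and let $0<\beta<c_0/N$. Then there are a contagion model with $\lambda(\bz)=\beta\bo$ and all intensities at most $\bar\lambda$, and a linear space
\[
W\subset\Big\{\delta\in\mathbb R^N:\sum_i\delta_i=0\Big\},\qquad\dim W\ge N-C_0\log N,
\]
such that replacing $\lambda(\bz)$ by any vector in $(\beta\bo+W)\cap(0,c_0/N]^N$ gives a contagion model with the same barriers in all states. In particular, $\operatorname{rank}J(\bz)\le C_0\log N$.
\end{itemize}
\end{thm}

Part (ii) allows identical subsidiaries and arbitrarily small $\bar\lambda$. The ambiguity it produces concerns who is likely to fail first.

\begin{cor}\label{cor:first}
Under the assumptions of Theorem \ref{thm:large}(ii), there are two contagion models with the same barriers, the same intensities after the first default, and the same law of the first default time, which differ as follows. In one, the first subsidiary to default is uniform on $\{1,\dots,N\}$. In the other, it belongs with probability at least $0.99$ to a fixed set of at most $C_0\log N$ subsidiaries.
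\end{cor}

\section{Analysis of the Barriers}\label{sec:barriers}

In this section we fix a subsidiary $i$ and usually omit it from the notation.

\subsection{\textit{One Variational Inequality}}
For $\nu>0$, let $\theta_1$ and $-\theta_2$ be the positive and negative roots of $\frac12b^2\theta^2+a\theta=\nu$. Put
\[
\psi_\nu(x)=\frac{\theta_1e^{\theta_2x}+\theta_2e^{-\theta_1x}}{\theta_1+\theta_2},\qquad\Psi_\nu(x)=\int_0^x\psi_\nu(y)\,dy.
\]
With $L^*\psi=\frac12b^2\psi''-a\psi'$, we have $L^*\psi_\nu=\nu\psi_\nu$, $\psi_\nu(0)=1$ and $\psi_\nu'(0)=0$. The function $\psi_\nu$ is increasing, and integration of its equation gives
\begin{equation}\label{eq:Psi}
\nu\Psi_\nu=\tfrac12b^2\psi_\nu'-a\psi_\nu+a.
\end{equation}
A dot denotes differentiation in $\nu$. Then $L^*\dot\psi_\nu-\nu\dot\psi_\nu=\psi_\nu$ with zero initial data, so $\dot\psi_\nu\ge0$ by variation of constants.

We call $u\in C^2[0,\infty)$ a \emph{barrier function at $m$} if it is $C^3$ on $[0,m]$, $u(0)=Lu(0)=0$, and $u'=1$ on $[m,\infty)$. The solutions in Proposition \ref{prop:known} are barrier functions.

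\begin{lem}\label{lem:green}
If $u$ is a barrier function at $m$ and $w=u'-1$, then for every $\nu>0$,
\begin{equation}\label{eq:green}
\int_0^m\big[\nu-(\nu u-Lu)'\big]\psi_\nu=a,\qquad\int_0^mw\psi_\nu=\int_0^m(Lw-\nu w)\dot\psi_\nu.
\end{equation}
In Proposition \ref{prop:known}, the function $\Theta(x)=\int_0^x(\mu-h')\psi_\mu$ satisfies $\Theta<a$ on $[0,m)$, $\Theta(m)=a$, $\Theta'(m)>0$, and $\Theta>a$ on $(m,\infty)$. In particular, $(u,m)$ is unique.
\end{lem}

\begin{proof}
Let $v=u'$. Then $v(m)=1$, $v'(m)=0$ and $\frac12b^2v'(0)+av(0)=0$. Integration by parts and \eqref{eq:Psi} give
\[
\int_0^m(Lv-\nu v)\psi_\nu=a\psi_\nu(m)-\tfrac12b^2\psi_\nu'(m)=a-\nu\Psi_\nu(m),
\]
which is the first identity. For the second, substitute $\psi_\nu=(L^*-\nu)\dot\psi_\nu$ and integrate by parts. There are no boundary terms, since $w,w'$ vanish at $m$ and $\dot\psi_\nu,\dot\psi_\nu'$ vanish at $0$.

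Taking $\nu=\mu$ gives $\Theta(m)=a>0$. As $\mu-h'$ is nondecreasing, it must be positive at $m$, and the claims about $\Theta$ follow. They determine $m$. The linear equation with $u(0)=0$ and $u'(m)=1$ then determines $u$.
\end{proof}

\begin{lem}\label{lem:step}
Let $(u,m)$ be as in Proposition \ref{prop:known}. Let $\tilde u$ be a barrier function at $\tilde m$, and suppose that $\tilde h=\mu\tilde u-L\tilde u$ satisfies $\tilde h'\le h'$ on $[0,\tilde m]$. Then $\tilde u'\le u'$ and $\tilde m\le m$. Moreover, $\tilde m<m$ unless $\tilde h'=h'$ on $[0,\tilde m]$.
\end{lem}

\begin{proof}
By \eqref{eq:green}, $\Theta(\tilde m)=a-\int_0^{\tilde m}(h'-\tilde h')\psi_\mu$, which proves the claims about $\tilde m$. On $[0,\tilde m]$, the difference $d=u-\tilde u$ satisfies
\[
Ld-\mu d=\tilde h-h\le0,\qquad d(0)=0,\qquad d'(\tilde m)\ge0.
\]
At a negative minimum of $d$, even one at $\tilde m$, we would have $d'=0$ and $d''\ge0$, which is impossible. Thus $d\ge0$ and $d'(0)\ge0$. Since $Ld'-\mu d'\le0$, the maximum principle gives $d'\ge0$ on $[0,\tilde m]$. Beyond $\tilde m$ we have $\tilde u'=1\le u'$.
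\end{proof}

Write $(V_\rho,\bar m(\rho))$ for the solution with $\mu=\rho$ and $h=0$, and put $M=\bar m(r)$. Then
\begin{equation}\label{eq:classical}
V_\rho(\bar m(\rho))=\Psi_\rho(\bar m(\rho))=a/\rho,\qquad\text{and so}\qquad M\le a/r.
\end{equation}
By uniqueness and backward induction, $u_i(\cdot,z)=V_{r+\ell}$ whenever $\lambda_i$ equals a constant $\ell$ in $z$ and in all later states where $i$ survives.

\subsection{\textit{Auxiliary Results for Contagious Families}}

\begin{prop}\label{prop:comp}
Let $\lambda\le\tilde\lambda$ be contagious families, let $z\subset\tilde z$, and let $i\in S(\tilde z)$. Then
\[
\tilde u_i'(\cdot,\tilde z)\le u_i'(\cdot,z),\qquad\tilde m_i(\tilde z)\le m_i(z).
\]
The second inequality is strict if $\lambda_i(z)<\tilde\lambda_i(\tilde z)$.
\end{prop}

\begin{proof}
We use induction on $|S(z)|+|S(\tilde z)|$, for all pairs of families at once. Let $S$ and $\tilde S$ be the survivors other than $i$ in $z$ and $\tilde z$. Write $\tilde u=\tilde u_i(\cdot,\tilde z)$ and $\tilde u^j=\tilde u_i(\cdot,\tilde z^j)$. The induction hypothesis gives $(\tilde u-\tilde u^j)'\ge0$ for $j\in\tilde S$. Hence, on $[0,\tilde m_i(\tilde z)]$,
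\[
L\tilde u'\ge\big(r+\tilde\lambda_i(\tilde z)\big)\tilde u'+\sum_{j\in\tilde S}\lambda_j(z)(\tilde u-\tilde u^j)'.
\]
It follows that
\[
(\mu(z)\tilde u-L\tilde u)'\le\big(\lambda_i(z)-\tilde\lambda_i(\tilde z)\big)\tilde u'+\sum_{j\in S\setminus\tilde S}\lambda_j(z)\tilde u'+\sum_{j\in\tilde S}\lambda_j(z)(\tilde u^j)'.
\]
We have $z^j\subset\tilde z$ in the first sum and $z^j\subset\tilde z^j$ in the second. By induction, the two sums together are at most $\sum_{j\in S}\lambda_j(z)u_i'(\cdot,z^j)$. Lemma \ref{lem:step} now applies. When $S$ is empty no induction hypothesis is used, which gives the base case.
\end{proof}

We record three consequences for a contagious family. Put $u=u_i(\cdot,z)$ and $\rho=r+\lambda_i(z)$. Then
\begin{equation}\label{eq:bounds}
u'\le V_r',\qquad m_i(z)\le\bar m(\rho)\le M,\qquad m_i(z)\ge\bar m(r+\ell)\ \text{ if all intensities are at most }\ell.
\end{equation}
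The bound $m_i(z)\le\bar m(\rho)$ is Lemma \ref{lem:step} with $(\mu,h)=(\rho,0)$ and $\tilde u=u$, because
\[
\rho u-Lu=-\sum_{j\ne i}\lambda_j(z)\big(u-u_i(\cdot,z^j)\big)
\]
is nonincreasing on $[0,m_i(z)]$. The other bounds follow by comparison with constant families.

For a function $g$ of the form $u_i(\cdot,z)$, define
\[
K_\nu(g)=\int_0^M(g'-1)\psi_\nu.
\]
By \eqref{eq:classical}, \eqref{eq:bounds} and an integration by parts,
\begin{equation}\label{eq:K}
0\le K_\nu(g)\le\psi_\nu(M)\frac ar,\qquad|K_\nu(g)-K_\nu(\tilde g)|\le2\psi_\nu(M)\|g-\tilde g\|_\infty.
\end{equation}
Since $m_i(z^j)\le m_i(z)$, the equation $\Theta(m_i(z))=a_i$ becomes the recursive formula
\begin{equation}\label{eq:formula}
\big(r+\lambda_i(z)\big)\,\Psi_{\mu(z)}\big(m_i(z)\big)=a_i+\sum_{j\in S(z)\setminus\{i\}}\lambda_j(z)\,K_{\mu(z)}\big(u_i(\cdot,z^j)\big).
\end{equation}
Here $\Psi$ and $K$ are those of subsidiary $i$.

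\begin{lem}\label{lem:lip}
For two contagious families,
\[
\max_z\|u_i(\cdot,z)-\tilde u_i(\cdot,z)\|_\infty\le\frac{a}{r^2}\max_z\sum_{j\in S(z)}|\lambda_j(z)-\tilde\lambda_j(z)|.
\]
Consequently, the barriers are continuous functions of the contagious family.
\end{lem}

\begin{proof}
Let $d=u_i-\tilde u_i$, with the convention $u_i(\cdot,z^i)=\tilde u_i(\cdot,z^i)=0$. It is constant in $x\ge M$. Suppose that it has a positive maximum at $(x,z)$. Since $d(\cdot,z)$ is nonincreasing beyond $m_i(z)$, we may take $0<x\le m_i(z)$. At this point $Ld\le0$. Subtract the inequality for $\tilde u_i$ from the equation for $u_i$ to obtain
\[
r\,d(x,z)\le\sum_{j\in S(z)}\tilde\lambda_j(z)\big[d(x,z^j)-d(x,z)\big]+\sum_{j\in S(z)}(\lambda_j-\tilde\lambda_j)(z)\big[u_i(x,z^j)-u_i(x,z)\big].
\]
The first sum is nonpositive, and $0\le u_i(x,z^j)\le u_i(x,z)\le a/r$. This bounds $d$ from above, and symmetry gives the lower bound. Continuity of the barriers follows from \eqref{eq:K} and \eqref{eq:formula}.
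\end{proof}

\subsection{\textit{Main Results on Sensitivities}}
The following two facts are proved in Appendix \ref{app}.

\begin{lem}\label{lem:scalar}
\begin{itemize}
\item[(i)] The ratio $\dot\Psi_\nu(x)/\Psi_\nu(x)$ is nondecreasing in $x>0$ and nonincreasing in $\nu>0$.
\item[(ii)] The number $R(\rho)=\frac\rho a\int_0^{\bar m(\rho)}V_\rho'\psi_\rho$ satisfies $R(\rho)<2$. For fixed $a$ and $\rho$, we have $R(\rho)\to1$ as $b\to\infty$, and $\bar m(\rho)\to0$ as $b\to0$.
\end{itemize}
\end{lem}

\begin{prop}\label{prop:key}
For a contagious family, let $u=u_i(\cdot,z)$, $m=m_i(z)$ and $\rho=r+\lambda_i(z)$. For every $\nu\ge\mu(z)$,
\[
K_\nu(u)\le(R(\rho)-1)\Psi_\nu(m)<\Psi_\nu(m).
\]
\end{prop}

\begin{proof}
Let $w=u'-1\ge0$ and $\mu=\mu(z)$. Since $u_i'(\cdot,z^j)\ge1$, on $[0,m]$ we have
\[
Lw-\nu w\le Lw-\mu w=\mu-h'\le\rho.
\]
The second identity in \eqref{eq:green} gives $K_\nu(u)\le\rho\dot\Psi_\nu(m)$. For $u=V_\rho$ and $\nu=\rho$, the same computation gives equality. As $\nu\ge\rho$ and $m\le\bar m(\rho)$, Lemma \ref{lem:scalar}(i) and \eqref{eq:classical} yield
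\[
\frac{K_\nu(u)}{\Psi_\nu(m)}\le\rho\,\frac{\dot\Psi_\rho(\bar m(\rho))}{\Psi_\rho(\bar m(\rho))}=\frac{K_\rho(V_\rho)}{a/\rho}=R(\rho)-1.\qedhere
\]
\end{proof}

For distinct $i,j\in S(z)$ and $\nu\ge\mu(z)$, write $g_j=u_i(\cdot,z^j)$ and define
\begin{equation}\label{eq:c}
c^\nu_{ij}(z)=1-\frac{\int_0^mg_j'\psi_\nu}{\int_0^mu'\psi_\nu}=\frac{K_\nu(u)-K_\nu(g_j)}{\Psi_\nu(m)+K_\nu(u)}.
\end{equation}
Propositions \ref{prop:comp} and \ref{prop:key} show that
\begin{equation}\label{eq:half}
0\le c^\nu_{ij}(z)\le1-\frac1{R(\rho)}<\frac12.
\end{equation}
Let $C(z)$ be the matrix with zero diagonal and off-diagonal entries $c_{ij}(z):=c_{ij}^{\mu(z)}(z)$. By Lemma \ref{lem:lip}, it depends continuously on the contagious family. It has a simple limit for small volatility.

\begin{lem}\label{lem:limit}
Fix a contagious family with $\lambda(\bz)=0$, and let $\chi_i(z)=\E_z[e^{-r\sigma_i}]$, where the default process starts from $z$. Then $c_{ij}(\bz)\to\frac12\chi_i(\{j\})$ as $b_i\to0$.
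\end{lem}

\begin{proof}
Here $\mu(\bz)=r$ and $u_i(\cdot,\bz)=V_r$. For $g=u_i(\cdot,z)$, \eqref{eq:bounds} and Proposition \ref{prop:key} give
\[
0\le K_r(g)-(g(M)-M)=\int_0^M(g'-1)(\psi_r-1)\le K_r(V_r)-\Big(\frac ar-M\Big)\le M.
\]
Thus $|K_r(g)-g(M)|\le M$, and $M\to0$. Next evaluate \eqref{eq:VI} at $m_i(z)$, and use that $u_i(\cdot,z)$ and all $u_i(\cdot,z^j)$ have slope one from there on:
\[
\mu(z)u_i(M,z)-\sum_{j\ne i}\lambda_j(z)u_i(M,z^j)=a+(r+\lambda_i(z))(M-m_i(z))\longrightarrow a.
\]
By first-step analysis, the limiting triangular system has the solution $\frac ar(1-\chi_i(z))$. So $K_r(g)$ converges to this number. Insert it in \eqref{eq:c}, together with $\Psi_r(M)=a/r$ and $\chi_i(\bz)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sens}]
Part (i) is contained in Proposition \ref{prop:comp}. For (ii), the function $\Theta$ of Lemma \ref{lem:green} is jointly $C^1$ in $x$ and in the current intensities, and $\Theta'(m)>0$. By the implicit function theorem, $m_i(z)$ is $C^1$ in these intensities. Moreover, by \eqref{eq:green},
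\[
\frac{\partial\Theta(m)}{\partial\lambda_j(z)}=\Psi_\mu(m)+\int_0^m(\mu-h')\dot\psi_\mu-1_{\{j\ne i\}}\int_0^mg_j'\psi_\mu=\int_0^mu'\psi_\mu-1_{\{j\ne i\}}\int_0^mg_j'\psi_\mu.
\]
Therefore
\begin{equation}\label{eq:J}
J_{ii}(z)<0,\qquad J(z)=\operatorname{diag}(J_{ii}(z))\,\big(I+C(z)\big),
\end{equation}
and (ii) follows from \eqref{eq:half}.

For sharpness, take $N=2$, $\lambda_1(\{2\})=H$, and all other intensities zero. By Lemma \ref{lem:limit}, $c_{12}(\bz)\to\frac12H/(r+H)$ as $b_1\to0$. This is close to $\frac12$ for large $H$. Adding a small constant to all intensities gives a contagion model, and changes $c_{12}(\bz)$ arbitrarily little.
\end{proof}

\section{Identification: Small Groups}\label{sec:small}

\begin{proof}[Proof of Theorem \ref{thm:small}(i)]
We argue by induction on the number $k\le4$ of survivors. Suppose that $\lambda$ and $\tilde\lambda$ agree in all states strictly containing $z$ and have the same barriers in $z$. By symmetry, assume $\nu:=\tilde\mu(z)\ge\mu(z)$. Let $\delta=\tilde\lambda(z)-\lambda(z)$, so that $\nu-\mu(z)=\sum_j\delta_j$.

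Fix $i\in S(z)$. Both $u=u_i(\cdot,z)$ and $\tilde u=\tilde u_i(\cdot,z)$ are barrier functions at the same level $m$. On $[0,m]$,
\[
(\nu u-Lu)-(\nu\tilde u-L\tilde u)=\Big(\sum_j\delta_j\Big)u-\sum_{j\ne i}\delta_jg_j.
\]
By the first identity in \eqref{eq:green}, the derivative of the left side integrates to zero against $\psi_\nu$. Dividing by $\int_0^mu'\psi_\nu$, we obtain the exact relations
\begin{equation}\label{eq:secant}
\delta_i+\sum_{j\ne i}c^\nu_{ij}(z)\delta_j=0,\qquad i\in S(z).
\end{equation}
By \eqref{eq:half}, all coefficients $c^\nu_{ij}(z)$ lie in $[0,c]$ for some $c<\frac12$. Let $\delta$ have $k_+$ positive coordinates, with sum $X$, and $k_-$ negative coordinates, with sum $-Y$. By \eqref{eq:secant}, each positive coordinate is at most $cY$, and each negative one is at least $-cX$. Hence $X\le k_+cY$ and $Y\le k_-cX$. Since $k_+k_-c^2\le4c^2<1$, we get $X=Y=0$.
\end{proof}

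\begin{rem}\label{rem:poly}
Theorem \ref{thm:small}(i) also applies to large groups with interactions of low order. A polynomial of degree at most three on a Boolean cube is determined by its values at the points with at most three zero coordinates. So, for every $N$, the barrier map is injective on contagion models in which each $\lambda_i$ is a polynomial of degree at most three in the default indicators. This includes additive contagion of the type considered by Jarrow and Yu \cite{JY}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:small}(ii)]
Take disjoint sets $A$ and $B$ of seven subsidiaries each, and one further subsidiary $o$. For $H>0$, define a contagious family by
\[
\lambda_i^*(z)=H1_{\{o\in z\}}\ \ (i\in A),\qquad\lambda_i^*(z)=H1_{\{z\cap A\ne\emptyset\}}\ \ (i\in B),\qquad\lambda^*_o(z)=\frac r2\,1_{\{z\cap B\ne\emptyset\}}.
\]
Any remaining subsidiaries have intensity zero, so their rows of $C(\bz)$ vanish. Set all $a_i=1$. By \eqref{eq:half} and Lemma \ref{lem:scalar}(ii), the row of $o$ tends to zero as $b_o\to\infty$, uniformly in the other parameters.

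Let $H\to\infty$. A default in $A$ then brings down $B$ at once, and the default of $o$ brings down $A$ at once. Every other passage between two members of $A\cup B$ waits for $o$, that is, for an exponential time of rate $r/2$. So, for distinct $i,j\in A\cup B$, $\chi_i(\{j\})$ tends to $1$ if $i\in B$ and $j\in A$, and to $1/3$ otherwise.

First let $b_i\to0$ for $i\in A\cup B$, and then let $H\to\infty$. By Lemma \ref{lem:limit}, the $A\cup B$ block of $2(I+C(\bz))$ tends to
\[
\begin{pmatrix}\frac53I+\frac13E&\frac13E\\ E&\frac53I+\frac13E\end{pmatrix},
\]
where $E$ is the $7\times7$ matrix of ones. Its determinant is
\[
\Big(\frac53\Big)^{12}\det\begin{pmatrix}4&7/3\\7&4\end{pmatrix}=-\frac13\Big(\frac53\Big)^{12}<0.
\]
We can therefore fix $H$ and the $b_i$ so that $\det(I+C(\bz))<0$ for $\lambda^*$. For the zero family this determinant is $1$.

For $s\in[0,1]$ and $\xi\in(0,\varepsilon)^N$, consider the contagion model with $\lambda(\bz)=\xi$ and $\lambda_i(z)=\varepsilon+s\lambda_i^*(z)$ for $z\ne\bz$. Let $F_s(\xi)$ be its vector of initial barriers, which is jointly continuous in $(s,\xi)$. Put $\xi^0=\frac\varepsilon2\bo$. For small $\varepsilon$, continuity and \eqref{eq:J} show that the Jacobian determinants of $F_0$ and $F_1$ at $\xi^0$ have opposite signs.

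Suppose that every $F_s$ were injective. Then $\xi^0$ would be the only zero of $F_s-F_s(\xi^0)$ in a closed ball around $\xi^0$. The Brouwer degree on that ball would be independent of $s$, see \cite[Chapter 1]{Deimling}. At $s=0$ and $s=1$ it equals the sign of the Jacobian determinant, a contradiction. So, for some $s$, two different initial vectors give the same initial barriers. The barriers in the other states do not depend on $\xi$.
\end{proof}

\section{Identification: Large Groups}\label{sec:large}

\subsection{\textit{The Lower Bound}}

\begin{proof}[Proof of Theorem \ref{thm:large}(i)]
Assume $k\ge2$, and let $v_1,\dots,v_k$ be the columns of $I+C(z)$. For $i\ne j$, consider the linear form $x_i-x_j$. By \eqref{eq:half}, it exceeds $\frac12$ at $v_i$, is below $-\frac12$ at $v_j$, and lies in $(-\frac12,\frac12)$ at every other column. On the convex hull $P$ of the columns, it is thus maximal at $v_i$ and minimal at $v_j$.

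We now follow \cite{DG}. The subsets $\frac12(P+v_i)$ and $\frac12(P+v_j)$ of $P$ lie on opposite sides of the level set halfway between these two extreme values. So the $k$ sets $\frac12(P+v_i)$ have disjoint relative interiors. Each has $2^{-\dim P}$ times the volume of $P$. By \eqref{eq:J},
\[
\log_2k\le\dim P\le\operatorname{rank}J(z).
\]
The last assertion follows from the implicit function theorem, applied to a maximal set of independent rows of $J(z)$.
\end{proof}

\subsection{\textit{A Network with Few Messengers}}
Put $\ell=\bar\lambda/2$. Suppose that the subsidiaries are divided into \emph{ordinary} ones and \emph{messengers}. Suppose also that each ordinary $j$ is assigned a set $T_j$ of $n$ messengers, where
\begin{equation}\label{eq:code}
4\mid n,\qquad2^n\ge2N,\qquad|T_j\cap T_k|\le n/4\quad(j\ne k).
\end{equation}
We say that $j$ is \emph{armed} in state $z$ if $|z\cap T_j|\ge n/2$. Let $\gamma=(\gamma_{ij})$ be an array with entries in $[0,\ell]$, indexed by pairs of distinct ordinary subsidiaries. For messengers $t$ and ordinary $i$, define
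\[
\lambda_t^\gamma(z)=\ell\,1_{\{t\in T_j\text{ for some ordinary }j\in z\}},\qquad\lambda_i^\gamma(z)=\max_{j\ne i}\gamma_{ij}1_{\{j\text{ is armed in }z\}}.
\]
This is a contagious family with values in $[0,\ell]$. We denote its solutions by $u_i^\gamma$.

The default of $j$ reaches $i$ only after half of $T_j$ has defaulted. Many other ordinary subsidiaries may then default quickly, but each needs time to become armed. This delay keeps the influence of the single entry $\gamma_{ij}$ bounded away from zero as $N$ grows.

\begin{lem}\label{lem:gap}
There is $\kappa>0$, depending only on $r$, $\ell$ and $\mathcal K$, with the following property. For each ordinary $i$ there is a function $G_i$, independent of $\gamma$, such that for all ordinary $j\ne i$:
\begin{itemize}
\item[(i)] if $\gamma_{ij}=\ell$, then $u_i^\gamma(\cdot,\{j\})=G_i$;
\item[(ii)] if $\gamma_{ij}=0$, then $K_\nu(u_i^\gamma(\cdot,\{j\}))\ge K_\nu(G_i)+\kappa$ for every $\nu>0$.
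\end{itemize}
\end{lem}

\begin{proof}
(i) Once $j$ is armed, $\lambda_i^\gamma$ equals $\ell$ forever, so $u_i^\gamma=V_{r+\ell}$. Consider a state consisting of $j$ and of $s<n/2$ members of $T_j$. Nobody is armed there, and the only nonzero intensities are those of the other $n-s$ members of $T_j$, which equal $\ell$. By backward induction in $s$, the solution in this state depends on neither $j$ nor $\gamma$. Let $G_i$ be the solution for $s=0$.

(ii) Obtain $\tilde\gamma$ from $\gamma$ by raising $\gamma_{ij}$ to $\ell$. The two families differ only in the intensity of $i$. Put $\Delta=\lambda_i^{\tilde\gamma}-\lambda_i^\gamma\ge0$ and $d=u_i^\gamma-u_i^{\tilde\gamma}$. By Proposition \ref{prop:comp}, $d$ is nonnegative and nondecreasing in $x$. As $\psi_\nu\ge1$, it suffices to bound $d(M,\{j\})$ from below.

Let $Y$ be the default chain in which $i$ never defaults and every $k\ne i$ defaults at rate $\lambda_k^\gamma$. Let $\mathcal Q$ be its generator, and start it from $\{j\}$. By \eqref{eq:bounds}, all barriers of $i$ are at least $m_0=\bar m(r+\ell)$. Subtracting the two equations on $[0,m_0]$ gives
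\[
Ld-(r+\ell)d+\mathcal Qd\le-\Delta(z)u_i^\gamma(x,z)\le-\Delta(z)x.
\]
The function $\phi(x)=e^{ax/b^2}\sin(\pi x/m_0)$ satisfies $L^*\phi=-\omega_0\phi$, where $\omega_0=a^2/(2b^2)+\pi^2b^2/(2m_0^2)$. Put $y(z)=\int_0^{m_0}\phi\,d(\cdot,z)$. Since $\phi'(m_0)<0$ and $d(0,z)=0$, integration by parts gives $\int_0^{m_0}\phi\,Ld\ge-\omega_0y$. With $\omega=\omega_0+r+\ell$, we obtain $\mathcal Qy-\omega y\le-\Delta\int_0^{m_0}x\phi$. By Dynkin's formula,
\begin{equation}\label{eq:dynkin}
d(M,\{j\})\int_0^{m_0}\phi\ \ge\ y(\{j\})\ \ge\ \Big(\int_0^{m_0}x\phi\Big)\,\E\int_0^\infty e^{-\omega t}\Delta(Y_t)\,dt.
\end{equation}

Let $\tau$ be the time at which $j$ becomes armed. Up to $\tau$, only members of $T_j$ default, and
\[
\E\tau=\sum_{s<n/2}\frac1{(n-s)\ell}\le\frac1\ell.
\]
At time $\tau$, each $T_k$ with $k\ne j$ contains at most $n/4$ defaulted messengers. To arm $k$, at least $n/4$ more of its members must default. We may realize the default of each messenger by thinning its own Poisson process of rate $\ell$. So, with $t_0=2^{-8}/\ell$, the conditional probability that $k$ is armed by time $\tau+t_0$ is at most
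\[
\binom n{n/4}(\ell t_0)^{n/4}\le2^{-n}\le\frac1{2N}.
\]
With conditional probability at least $\frac12$, therefore, only $j$ is armed during $[\tau,\tau+t_0]$. On this event $\Delta(Y_t)=\ell$ throughout the interval. By Jensen's inequality, the expectation in \eqref{eq:dynkin} is at least
\[
\tfrac12\ell t_0e^{-\omega t_0}\,\E e^{-\omega\tau}\ge2^{-9}e^{-2\omega/\ell}.
\]
The resulting lower bound for $d(M,\{j\})$ is a positive continuous function of $(a,b)$. Let $\kappa$ be its minimum over $\mathcal K$.
\end{proof}

\subsection{\textit{The Upper Bound}}
We now show the index of the subsidiary, writing $K_{i,\nu}$ and $\Psi_{i,\nu}$.

\begin{proof}[Proof of Theorem \ref{thm:large}(ii)]
We first choose the constants, none of which depends on $N$ or $\beta$. Let $\kappa$ be as in Lemma \ref{lem:gap}, and set
\[
B_0=\max_{(a,b)\in\mathcal K}2\psi_{2r}(M)\max\Big\{\frac ar,\frac a{r^2}\Big\},\qquad\eta=\min\Big\{\frac14,\frac\kappa{4B_0}\Big\},\qquad c_0=\min\Big\{r,\ell,\frac\kappa{8B_0}\Big\}.
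\]

Next we choose the sets $T_j$. Let $Q=\lceil2/\eta\rceil$, and let $n$ be the least multiple of four with $n\ge4\eta^{-2}\log N$. For large $N$, take $Qn$ messengers and arrange them in $n$ blocks of size $Q$. The other $N-Qn$ subsidiaries are ordinary. For each ordinary $j$, form $T_j$ by choosing one messenger from each block, uniformly and independently. By Hoeffding's inequality, a given pair of sets has more than $\eta n$ common elements with probability at most $e^{-\eta^2n/2}\le N^{-2}$. We can thus fix the sets so that
\[
\Gamma_{ij}:=|T_i\cap T_j|/n\le\eta\qquad(i\ne j).
\]
Then \eqref{eq:code} holds, and $\Gamma_{ii}=1$.

Define a contagion model, depending on $\gamma$, by
\[
\lambda(\bz)=\beta\bo,\qquad\lambda_i(z)=\lambda_i^\gamma(z)+c_0/N\quad(z\ne\bz).
\]
Its intensities are at most $\bar\lambda$, and $\mu:=\mu(\bz)=r+N\beta\le2r$. For this model, and all $i\ne j$, put
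\[
K_{ij}(\gamma)=K_{i,\mu}\big(u_i(\cdot,\{j\})\big),\qquad p_i(\gamma)=\Psi_{i,\mu}\big(m_i(\bz)\big).
\]
These are continuous in $\gamma$. By Lemma \ref{lem:lip} and \eqref{eq:K},
\begin{equation}\label{eq:pert}
\big|K_{ij}(\gamma)-K_{i,\mu}\big(u_i^\gamma(\cdot,\{j\})\big)\big|\le B_0c_0\le\kappa/8.
\end{equation}
For ordinary $i$, let $K_i^*=K_{i,\mu}(G_i)+\kappa/2$. Lemma \ref{lem:gap}(ii) and \eqref{eq:K} give $K_i^*\le B_0/2$. Also $p_i\le M\psi_\mu(M)\le B_0/2$. Hence, for distinct ordinary $i,j$,
\begin{equation}\label{eq:smallterm}
0\le(K_i^*+p_i(\gamma))\Gamma_{ij}\le\kappa/4.
\end{equation}

Consider the continuous functions
\[
\Phi_{ij}(\gamma)=K_{ij}(\gamma)-K_i^*+(K_i^*+p_i(\gamma))\Gamma_{ij}
\]
on the cube of arrays $\gamma$. By Lemma \ref{lem:gap}, \eqref{eq:pert} and \eqref{eq:smallterm}, we have $\Phi_{ij}\ge3\kappa/8$ on the face $\gamma_{ij}=0$, and $\Phi_{ij}\le-\kappa/8$ on the face $\gamma_{ij}=\ell$. The Poincar\'e--Miranda theorem \cite{Kulpa} states that a continuous map on a cube has a zero if each component takes opposite signs on the corresponding pair of faces. We can therefore fix $\gamma$ such that
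\begin{equation}\label{eq:lowrank}
K_{ij}=K_i^*-(K_i^*+p_i)\Gamma_{ij}\qquad\text{for all distinct ordinary }i,j.
\end{equation}

Let $W$ consist of the vectors $\delta$ that vanish on the messengers and satisfy, for every messenger $t$,
\begin{equation}\label{eq:W}
\sum_{j:\,t\in T_j}\delta_j=0,\qquad\sum_{j\text{ ordinary}}K_{tj}\delta_j=0.
\end{equation}
Then $\dim W\ge N-3Qn\ge N-C_0\log N$ for a suitable $C_0$. Summing the first equation in \eqref{eq:W} over all messengers gives $\sum_j\delta_j=0$. Summing it over $t\in T_i$ gives $\sum_j\Gamma_{ij}\delta_j=0$. For ordinary $i$, \eqref{eq:lowrank} now yields
\[
\sum_{j\ne i}K_{ij}\delta_j=-K_i^*\delta_i+(K_i^*+p_i)\delta_i=p_i\delta_i.
\]
For a messenger $i$, the same identity holds by \eqref{eq:W}, with both sides zero.

Finally, replace $\lambda(\bz)$ by $\beta\bo+\delta\in(0,c_0/N]^N$, with $\delta\in W$. The result is a contagion model, since all later intensities are at least $c_0/N$. The number $\mu$, the later barriers and all $K_{ij}$ are unchanged. Adding the last identity to \eqref{eq:formula} for the original model gives
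\[
(r+\beta+\delta_i)\,p_i=a_i+\sum_{j\ne i}(\beta+\delta_j)K_{ij}\qquad\text{for every }i.
\]
By \eqref{eq:formula} for the new model, its initial barrier $m$ for subsidiary $i$ satisfies $\Psi_{i,\mu}(m)=p_i$. Since $\Psi_{i,\mu}$ is strictly increasing, that barrier is unchanged too. In particular, $W\subset\ker J(\bz)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:first}]
Take $\beta=c_0/N^2$. On the polytope $(\beta\bo+W)\cap[0,\infty)^N$, the coordinates sum to $c_0/N$. A vertex $\xi$ of this polytope has at most $N-\dim W\le C_0\log N$ nonzero coordinates. Use the initial vectors $\beta\bo$ and $0.99\,\xi+0.01\,\beta\bo$. In both models the first default time is exponential with rate $c_0/N$, and the first defaulter is drawn in proportion to the initial intensities.
\end{proof}

\begin{rem}
The lost information is still present in the value function. Differentiating \eqref{eq:VI} at the barrier, and using $m_i(z^j)\le m_i(z)$, gives
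\[
\tfrac12b_i^2\,u_i'''(m_i(z)-,z)=r+\lambda_i(z).
\]
So the value function of a contagion model determines its intensities for every $N$, although the optimal policy may not.
\end{rem}

\section{Conclusions}

With the surplus parameters and the discount rate known, the optimal barriers determine contagious default intensities in groups of up to four subsidiaries. In larger groups, the smallest possible rank of the map from initial intensities to initial barriers has order $\log N$. Both facts depend on the sharp bound $1/2$ for the relative cross-sensitivities.

We have not found the smallest group size for which identification can fail. Theorem \ref{thm:small} places it between $5$ and $15$. Our proof for $N\le4$ makes no use of the transitivity of contagion, which should improve the lower end. The models in Theorem \ref{thm:large}(ii) are finely tuned and have interactions of high order, and we make no claim about typical models. It would be interesting to know how far the degree three in Remark \ref{rem:poly} can be raised.

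\appendix
\section{Appendix: Proof of Lemma \ref{lem:scalar}}\label{app}

The change of units $x\mapsto2ax/b^2$, $\nu\mapsto b^2\nu/(2a^2)$ reduces the problem to $Lu=u''+u'$, and leaves $R$ unchanged. We work in these units.

(i) By \eqref{eq:Psi}, the function $F=\log\Psi_\nu$ satisfies $F''+(F')^2-F'=\nu-1/\Psi_\nu$. Let $y_1=\partial_\nu F$ and $y_2=\partial_\nu^2F$. Differentiating in $\nu$ gives
\[
y_1''+(2F'-1)y_1'=1+\frac{y_1}{\Psi_\nu},\qquad y_2''+(2F'-1)y_2'=-2(y_1')^2+\frac{y_2-y_1^2}{\Psi_\nu}.
\]
The ratio $\Psi_\nu(x)/x$ is smooth up to $x=0$, where it equals one. So $y_1$ and $y_2$ are smooth up to $0$ and vanish there. Both $y=-y_1$ and $y=y_2$ satisfy
\[
(\Psi_\nu^2e^{-x}y')'\le\Psi_\nu e^{-x}y.
\]
Since $\Psi_\nu$ is increasing and $\Psi_\nu(x)\ge x$, integration gives
\[
y'(x)\le\frac{e^x}{\Psi_\nu(x)^2}\int_0^x\Psi_\nu(t)e^{-t}y(t)\,dt\le e^x\max_{[0,x]}y^+.
\]
Gronwall's inequality yields $y\le0$, and then $y'\le0$. Thus $y_1'\ge0$ and $y_2\le0$, as claimed.

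(ii) Let $\theta_1,\theta_2$ correspond to $\nu=\rho$, so that $\theta_2-\theta_1=1$ and $\theta_1\theta_2=\rho$. Put $q=\theta_1/\theta_2\in(0,1)$. Then
\[
\rho=\frac q{(1-q)^2},\qquad\theta_1+\theta_2=\frac{1+q}{1-q},\qquad m:=\bar m(\rho)=\frac{2\log(1/q)}{\theta_1+\theta_2},\qquad s:=\rho m=\frac{2q\log(1/q)}{1-q^2}.
\]
The formula for $m$ is the solution of $\rho\Psi_\rho(m)=1$. This equation also shows that $s\le1$.

On $[0,m]$ we have $V_\rho'(x)=\psi_\rho(m-x)$, since both sides solve $Lv=\rho v$ with the same data at $m$. Using $e^{\theta_2m}=e^{m/2}/q$ and $e^{-\theta_1m}=qe^{m/2}$, we compute
\begin{align*}
\int_0^mV_\rho'\psi_\rho&=\frac1{(\theta_1+\theta_2)^2}\Big[m\theta_1^2e^{\theta_2m}+m\theta_2^2e^{-\theta_1m}+\frac{2\theta_1\theta_2}{\theta_1+\theta_2}\big(e^{\theta_2m}-e^{-\theta_1m}\big)\Big]\\
&=\frac{2e^{m/2}(1+s)}{(\theta_1+\theta_2)^2}.
\end{align*}
Since $qe^{m/2}=e^{-(1-q)s}$, it follows that
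\[
R(\rho)=\frac{2(1+s)e^{-(1-q)s}}{(1+q)^2}\le\frac{2e^{q}}{(1+q)^2}<2.
\]
Here we used $1+s\le e^s$, $s\le1$, and $q<2\log(1+q)$ for $0<q<1$.

In the original units, $q/(1-q)^2=b^2\rho/(2a^2)$ and $\bar m(\rho)=as/\rho$. As $b\to\infty$, we have $q\to1$ and $s\to1$, so $R(\rho)\to1$. As $b\to0$, we have $q\to0$ and $s\to0$, so $\bar m(\rho)\to0$.\qed

\end{document}
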